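\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dO}{\partial\Omega}

\title{Sharp stability and instability results for a\\ biharmonic Steklov problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract:}
We study bounded $C^1$ domains of given volume in $\R^N$ whose first positive biharmonic Steklov eigenvalue, for a fixed positive tension, is close to that of the ball. With no convexity or topological assumption, we prove that the eigenvalue deficit controls the Hausdorff distance between the domain and a ball, raised to the power $\max\{2,4N-7\}$, and that this power cannot be lowered. We also find the exact asymptotic behavior of the largest perimeter compatible with a vanishing deficit. The perimeter converges to that of the ball along every maximizing sequence if and only if $N\ge4$. For $N=2,3$ it can even diverge, and this is possible precisely when the tension does not exceed a critical value. We prove the corresponding results for Brock's inequality as well.

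\vspace{11pt}
\noindent
{\bf Keywords:} biharmonic operator, Steklov eigenvalues, quantitative isoperimetric inequalities, Hausdorff distance, perimeter, sharpness.

\vspace{6pt}
\noindent
{\bf 2020 Mathematics Subject Classification:} Primary 35P15; Secondary 35J40, 49Q10, 74K20.

\section{Introduction}

Let $N\ge2$, $\tau>0$, and let $\Omega\subset\R^N$ be a bounded connected open set of class $C^1$, with outer unit normal $\nu$. Buoso and Provenzano \cite{BP} introduced the eigenvalue problem
\begin{equation}\label{plate}
\left\{\begin{array}{ll}
\Delta^2u-\tau\Delta u=0,&{\rm in}\ \Omega,\\
\frac{\partial^2u}{\partial\nu^2}=0,&{\rm on}\ \dO,\\
\tau\frac{\partial u}{\partial\nu}-{\rm div}_{\dO}(D^2u.\nu)-\frac{\partial\Delta u}{\partial\nu}=\lambda u,&{\rm on}\ \dO,
\end{array}\right.
\end{equation}
which for $N=2$ describes a free plate under tension $\tau$ whose mass lies on its edge. We denote the eigenvalues by $0=\lambda_1(\Omega)<\lambda_2(\Omega)\le\cdots$, and we use the same notation for the classical Steklov problem
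\begin{equation}\label{membrane}
\left\{\begin{array}{ll}
\Delta u=0,&{\rm in}\ \Omega,\\
\frac{\partial u}{\partial\nu}=\lambda u,&{\rm on}\ \dO.
\end{array}\right.
\end{equation}
In both cases the ball maximizes the fundamental tone $\lambda_2$ under a volume constraint. More precisely,
\begin{equation}\label{fraenkel}
\lambda_2(\Omega)\le\lambda_2(\Omega^*)\left(1-c(N)\mathcal A(\Omega)^2\right),
\end{equation}
where $\Omega^*$ is a ball with $|\Omega^*|=|\Omega|$ and $\mathcal A(\Omega)=\inf_z|\Omega\triangle(z+\Omega^*)|/|\Omega|$ is the Fraenkel asymmetry. For problem \eqref{membrane} this is Brock's inequality \cite{Brock}, in the quantitative form due to Brasco, De Philippis and Ruffini \cite{BDR}, who also showed that the exponent $2$ is optimal. For problem \eqref{plate} the inequality was proved in \cite{BP}, and its optimality by Buoso, Chasman and Provenzano \cite{BCP}.

We ask how far \eqref{fraenkel} can be extended to quantities that the asymmetry does not control, namely the Hausdorff distance from a ball and the excess of perimeter. Estimates of Hausdorff type usually need geometric hypotheses, because a long thin tentacle hardly affects the Dirichlet eigenvalues or, if $N\ge3$, the perimeter (see e.g., \cite{Fuglede,HN,Melas}). For problem \eqref{membrane} such estimates are known for convex sets, under a perimeter constraint \cite{GLPT} or a curvature constraint \cite{Wang}, while Weinstock's inequality is unstable among simply connected planar sets \cite{BN}. Serres \cite{Serres} proved stability of Brock's inequality in Zolotarev distances for regular star-shaped domains. For general domains, the isodiametric inequality of Bogosel, Bucur and Giacomini \cite{BBG} bounds the diameter of an almost maximizer, but does not force it to be close to that of the ball. We are not aware of earlier stability estimates for the Hausdorff distance or the perimeter of general domains, for either problem.

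Our purpose is to give sharp answers for both quantities. Let $\tau$ be fixed, let $\Omega$ have the volume of the unit ball $B$, and suppose that the deficit $\delta=\lambda_2(B)/\lambda_2(\Omega)-1$ of problem \eqref{plate} is small. We prove that $\overline\Omega$ lies within Hausdorff distance $C\delta^{1/q}$ of a unit ball, where
$$q=\max\{2,4N-7\},$$
and that this exponent is optimal. For the perimeter the answer changes at $N=4$. As $\delta\to0$, the supremum of $|\dO|-|\partial B|$ over the domains with deficit at most $\delta$ behaves like
$$
{\rm const}\cdot\tau^{-\frac2{N-2}}\delta^{\frac{N-4}{N-2}}\quad(N\ge5),\qquad
\frac{16\pi^2}{\tau\log(1/\delta)}\quad(N=4),\qquad
\frac{|\partial B|}{(\Gamma_N(\tau)-1)_+}\quad(N=2,3).
$$
The constant in the first expression is characterized by a variational problem, which we solve for $N\ge10$. The function $\Gamma_N$ is explicit, and the last expression is infinite up to a critical tension. For problem \eqref{membrane} the same proofs give $q=\max\{2,2N-3\}$ and the critical dimension $N=2$.

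Inequality \eqref{fraenkel} is obtained by testing with the coordinate functions, and so it only involves the moment $\int_{\dO}|x|^2d\sigma$. This moment does not detect boundary gathered at the origin, nor thin tentacles if $N\ge3$. Both defects, however, carry vibration modes of their own, and our results come from the requirement that these modes stay above the fundamental tone. A related threshold between the dimension and the order of the operator appears in the work of Colbois and Provenzano \cite{CP} on Neumann problems with density.

Section \ref{sec:2} contains the notation and some preliminary estimates. The Hausdorff distance is treated in Section \ref{sec:3} (Theorem \ref{hausdorff}) and the perimeter in Section \ref{sec:4} (Theorem \ref{perimeter}). In Section \ref{sec:5} we compute the constants, and Section \ref{sec:6} collects a few remarks.

\section{The eigenvalue deficit. First estimates}\label{sec:2}

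We denote by $B_\rho$ the open ball of radius $\rho$ centered at the origin, and we set $B=B_1$, $s=|\partial B|=N|B|$, $r=|x|$, $\theta=x/|x|$. The surface measure on $\dO$ is denoted by $\sigma$. In order to treat the two problems at once, we let $\tau=+\infty$ stand for problem \eqref{membrane}, and we set
$$
(k,\kappa)=\begin{cases}(2,1/\tau),&{\rm if}\ \tau<+\infty,\\ (1,1),&{\rm if}\ \tau=+\infty,\end{cases}
\qquad
Q_\Omega(u)=\int_\Omega\frac1\tau|D^2u|^2+|\nabla u|^2dx,\quad u\in H^k(\Omega).
$$
Thus the term of highest order in $Q_\Omega$ is $\kappa\int_\Omega|D^ku|^2dx$. We define $\delta(\Omega)$ as the least number such that
\begin{equation}\label{poincare}
\min_{c\in\R}\int_{\dO}(u-c)^2d\sigma\le(1+\delta(\Omega))\,Q_\Omega(u),\quad\forall u\in H^k(\Omega).
\end{equation}
Since $\lambda_2(B)=\tau$ for \eqref{plate} and $\lambda_2(B)=1$ for \eqref{membrane}, the Rayleigh principle gives $\delta(\Omega)=\lambda_2(B)/\lambda_2(\Omega)-1$ in both cases. A change of variables shows that
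\begin{equation}\label{scaling}
1+\delta(\alpha\Omega)\le\max\{\alpha,\alpha^3\}(1+\delta(\Omega)),\quad\forall\alpha>0.
\end{equation}

Let $\mathcal O$ be the class of bounded connected open sets of class $C^1$ with $|\Omega|=|B|$. For $t>0$, let $\mathcal O_t$ consist of those $\Omega\in\mathcal O$ with $\delta(\Omega)\le t$ and $\int_{\dO}x\,d\sigma=0$. The last condition only fixes the origin. From now on $N\ge2$ and $\tau\in\,]0,+\infty]$ are fixed. Unless otherwise stated, the positive constants $c,C$ and the meaning of ``$t$ small'' depend only on $N$ and $\tau$.

The first lemma is the divergence theorem argument of \cite{BDR}, with its remainders retained.

\begin{lem}\label{basic}
Let $\Omega\in\mathcal O_t$. Then
\begin{gather}
\int_{\dO}r^2(1-\theta\cdot\nu)\,d\sigma+(N+1)\int_{\Omega\triangle B}|r-1|\,dx\le st,\label{excess}\\
\int_{\dO\setminus B_{1/2}}r^2d\sigma\ge s+(N+1)|B_{1/2}\setminus\Omega|,\qquad\int_{\dO\cap B_{1/2}}r^2d\sigma\le st.\label{moments}
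\end{gather}
If $g\in C^\infty([0,+\infty[)$ vanishes near $0$ and is constant near $+\infty$, then
\begin{equation}\label{radial}
\Big|\int_{\dO}g(r)\,d\sigma-sg(1)\Big|\le C_g\,t,
\end{equation}
where $C_g$ depends only on $g$ and $N$. In particular,
\begin{equation}\label{outer}
\big|\sigma(\dO\setminus B_{1/2})-s\big|\le Ct,\qquad\sigma(\dO\setminus B_2)\le Ct.
\end{equation}
\end{lem}

\begin{proof}
Using $x_1,\dots,x_N$ in \eqref{poincare} we get $\int_{\dO}r^2d\sigma\le s(1+t)$. Since $|\Omega|=|B|$,
$$\int_{\dO}r^2\,\theta\cdot\nu\,d\sigma=(N+1)\int_\Omega r\,dx=s+(N+1)\int_{\Omega\triangle B}|r-1|\,dx,$$
and \eqref{excess} follows.

The function $g_0(r)=\frac1N((N+1)r-r^{1-N})_+$ vanishes for $r\le r_*:=(N+1)^{-1/N}$, and $r_*>1/2$. Moreover $g_0\le r^2$ by the arithmetic-geometric mean inequality, and ${\rm div}(g_0\theta)=N+1$ for $r>r_*$. Hence
$$\int_{\dO\setminus B_{1/2}}r^2d\sigma\ge\int_{\dO}g_0\,\theta\cdot\nu\,d\sigma=(N+1)|\Omega\setminus B_{r_*}|=s+(N+1)|B_{r_*}\setminus\Omega|.$$
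This gives both inequalities in \eqref{moments}.

For $g$ as in the statement, $G={\rm div}(g\theta)=g'+(N-1)g/r$ is a Lipschitz function of $r$, and
$$\int_{\dO}g\,d\sigma-sg(1)=\int_{\dO}g\,(1-\theta\cdot\nu)\,d\sigma+\int_{\R^N}(\chi_\Omega-\chi_B)(G(r)-G(1))\,dx.$$
Thus \eqref{radial} follows from \eqref{excess}. To obtain \eqref{outer}, we place $\chi_{[1/2,+\infty[}$ between two functions $g$ with $g(1)=1$, and $\chi_{[2,+\infty[}$ below one with $g(1)=0$.
\end{proof}

In the examples we shall use the spectral gap of the ball in the following form.

\begin{lem}\label{ball}
Write $u\in H^k(B)$ as $u=c+\xi\cdot x+v$, where $c\in\R$, $\xi\in\R^N$ and $v$ is orthogonal in $L^2(\partial B)$ to the affine functions. Then
\begin{gather*}
Q_B(u)=|B||\xi|^2+Q_B(v),\qquad\int_{\partial B}(u-c)^2d\sigma=|B||\xi|^2+\int_{\partial B}v^2d\sigma,\\
\int_{\partial B}v^2d\sigma\le\frac12Q_B(v),\qquad\|v\|^2_{H^k(B)}\le CQ_B(v).
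\end{gather*}
\end{lem}

\begin{proof}
The identities hold because $\int_B\nabla v\,dx=\int_{\partial B}vx\,d\sigma=0$. The trace of $v$ contains only spherical harmonics of order at least $2$, so $\int_B|\nabla v|^2dx\ge2\int_{\partial B}v^2d\sigma$. The last estimate is the Poincar\'e inequality.
\end{proof}

\section{The Hausdorff distance. Domains with a tentacle}\label{sec:3}

Let $d(\Omega)=\inf_{z\in\R^N}d_H(\overline\Omega,z+\overline B)$, where $d_H$ is the Hausdorff distance between compact sets. This section is devoted to the following

\begin{thm}\label{hausdorff}
Let $q=\max\{2,2k(N-2)+1\}$, that is, $q=\max\{2,4N-7\}$ for problem \eqref{plate} and $q=\max\{2,2N-3\}$ for problem \eqref{membrane}.
\begin{enumerate}[i)]
\item There exists $c=c(N,\tau)>0$ such that, for all $\Omega\in\mathcal O$,
$$\lambda_2(\Omega)\le\lambda_2(B)\big(1-c\min\{1,d(\Omega)\}^q\big).$$
\item There exist smooth domains $\Omega_j\in\mathcal O$, diffeomorphic to a ball, such that $0<d(\Omega_j)\to0$ and $\delta(\Omega_j)\le Cd(\Omega_j)^q$. Hence no smaller exponent can replace $q$ in i).
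\end{enumerate}
\end{thm}

\subsection{The stability estimate}

For $\Omega\in\mathcal O_t$ and $\rho>0$ we set
$$a(\rho)=\mathcal H^{N-1}(\{\theta\in\partial B:\rho\theta\in\Omega\})\in[0,s],\qquad S(\rho)=\sigma(\dO\setminus\overline B_\rho).$$
The isoperimetric inequality on the sphere gives
\begin{equation}\label{sphere}
\mathcal H^{N-2}(\dO\cap\partial B_\rho)\ge c\rho^{N-2}\min\{a(\rho),s-a(\rho)\}^{\frac{N-2}{N-1}}\quad{\rm if}\ 0<a(\rho)<s,
\end{equation}
and the coarea formula on $\dO$ reads
\begin{equation}\label{coarea}
\int_{\rho_1}^{\rho_2}\mathcal H^{N-2}(\dO\cap\partial B_\rho)\,d\rho=\int_{\dO\cap\{\rho_1<r<\rho_2\}}\sqrt{1-(\theta\cdot\nu)^2}\,d\sigma.
\end{equation}
We first show that on most spheres $\Omega$ differs from $B$ by an amount of order $t$ only.

\begin{lem}\label{slices}
Let $t$ be small, $\Omega\in\mathcal O_t$, and
$$E=\{\rho\in\,]1/4,1[\,:a(\rho)<s-t\}\cup\{\rho\in\,]1,2[\,:a(\rho)>t\}.$$
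Then $|E|\le Ct^{1/N}$, and there exists $\rho_0\in\,]1,1+Ct^{1/N}[$ such that $S(\rho_0)\le Ct$.
\end{lem}

\begin{proof}
The field $r^{1-N}\theta$ is divergence free away from the origin, so its flux through $\dO\cap\{\rho_1<r<\rho_2\}$ is $a(\rho_1)-a(\rho_2)$. This holds for $\rho_1,\rho_2$ outside a null set of radii, which we discard. By \eqref{excess},
\begin{equation}\label{flux}
\int_{\dO\cap\{\rho_1<r<\rho_2\}}r^{1-N}d\sigma\le a(\rho_1)-a(\rho_2)+Ct,\qquad 1/4<\rho_1<\rho_2.
\end{equation}
Let $\eta=2^jt\le s/2$, with $j\ge0$ an integer. Let $J$ be the set of $\rho\in\,]1/4,2[$ such that $\eta\le a(\rho)\le\min\{2\eta,s/2\}$, or the set defined in the same way with $s-a$ in place of $a$. If $\rho_1<\rho_2$ belong to $J$, the right-hand side of \eqref{flux} is at most $C\eta$. By the Cauchy-Schwarz inequality and \eqref{excess}, the right-hand side of \eqref{coarea} is then at most $C\sqrt{t\eta}$. We use \eqref{sphere} and let $\rho_1\to\inf J$, $\rho_2\to\sup J$. Since $t\le\eta$, we obtain
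$$|J|\le Ct^{\frac12}\eta^{\frac1{N-1}-\frac12}\le Ct^{\frac1N}\eta^{\frac1{N(N-1)}}.$$
Summing over $j$, we see that $\{\rho\in\,]1/4,2[\,:t\le a(\rho)\le s-t\}$ has measure at most $Ct^{1/N}$.

On the remaining part $E'$ of $E$, either $\rho<1$ and $a<t$, or $\rho>1$ and $a>s-t$. Thus \eqref{excess} gives $\int_{E'}|\rho-1|\,d\rho\le Ct$, whence $|E'|\le C\sqrt t$. This proves the bound on $|E|$.

We can now choose $\rho_0\in\,]1,1+Ct^{1/N}[$ with $a(\rho_0)\le t$. Inequality \eqref{flux} with $\rho_1=\rho_0$ and $\rho_2$ large, together with \eqref{outer}, yields $S(\rho_0)\le Ct$.
\end{proof}

Next we show that a protrusion with small area is short. As in \cite{BBG}, we use trial functions that vary across an annulus. To reach the optimal exponent, we let them bend only at the radii where $\Omega$ is thin.

\begin{lem}\label{short}
Let $t$ be small and $\Omega\in\mathcal O_t$. Then $\Omega\subset B_{1+Ct^{1/q}}$.
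\end{lem}

\begin{proof}
Note that $q\ge N$. Let $\rho_0$ be as in Lemma \ref{slices}, let $\rho\ge\rho_0$, and set $A(\rho)=\rho^{N-1}a(\rho)$. The radial projection of $\dO\setminus\overline B_\rho$ to $\partial B_\rho$ is $1$-Lipschitz and covers $\Omega\cap\partial B_\rho$. Hence $A(\rho)\le S(\rho)\le Ct\le s/2$. The isoperimetric inequality in $\R^N$ and formulas \eqref{sphere}, \eqref{coarea} give, respectively,
\begin{equation}\label{tail}
|\Omega\setminus B_\rho|\le CS(\rho)^{\frac N{N-1}},\qquad\int_{\{r>\rho\,:\,A(r)>0\}}A(r)^{\frac{N-2}{N-1}}dr\le CS(\rho).
\end{equation}

Let $N=2$. Since $\Omega$ is connected and meets $B$, we have $A>0$ between $\rho_0$ and $\sup_\Omega|x|$. Thus \eqref{tail} gives $\sup_\Omega|x|\le\rho_0+Ct$, as required.

Let $N\ge3$, $0<h\le1$, and suppose that $S=S(\rho)$ satisfies $0<S\le h^q$. By \eqref{tail} and Chebyshev's inequality, there are sets $G_1,G_2$ of measure at least $h/6$, contained in the first and in the last third of $]\rho,\rho+h[$ respectively, on which $A\le C(S/h)^{\frac{N-1}{N-2}}$. We define $f\in W^{k,\infty}(0,+\infty)$, vanishing on $[0,\rho]$, by
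$$f'=\frac{\chi_{G_1}}{|G_1|}\quad{\rm if}\ k=1,\qquad f''=b\left(\frac{\chi_{G_1}}{|G_1|}-\frac{\chi_{G_2}}{|G_2|}\right)\quad{\rm if}\ k=2.$$
Here $b>0$ is chosen so that, in both cases, $f=1$ on $[\rho+h,+\infty[$. If $k=2$, then $0\le f'\le b$ and $f'=b$ on the middle third, so $b\le3/h$. The function $u=f(|x|)$ satisfies $|D^2u|^2=(f'')^2+(N-1)(f')^2/r^2$. Therefore
\begin{align*}
Q_\Omega(u)&\le Ch^{1-2k}(S/h)^{\frac{N-1}{N-2}}+C(k-1)h^{-2}S^{\frac N{N-1}}\\
&=CS\left[(S/h^q)^{\frac1{N-2}}+(k-1)(S/h^{2N-2})^{\frac1{N-1}}\right]\le CS\,(S/h^q)^{\frac1{N-1}},
\end{align*}
where we have used that $q\ge2N-2$ if $k=2$.

Each of the sets $\dO\cap\{u=0\}$ and $\dO\cap\{u=1\}$ has measure at least $S(\rho+h)$. Hence the left-hand side of \eqref{poincare} is at least $S(\rho+h)/2$. Choosing $h=C_1S^{1/q}$, with $C_1$ large and then $t$ small, we obtain
$$S\big(\rho+C_1S(\rho)^{1/q}\big)\le\tfrac12S(\rho),\quad\forall\rho\ge\rho_0.$$
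We iterate this inequality starting from $\rho_0$. The steps are bounded by a geometric sequence, so $S$ vanishes at $\rho_0+CS(\rho_0)^{1/q}\le1+Ct^{1/q}$. The first inequality in \eqref{tail} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hausdorff} i)]
It suffices to show that $d_H(\overline\Omega,\overline B)\le Ct^{1/q}$ for $t$ small and $\Omega\in\mathcal O_t$. In view of Lemma \ref{short}, we only need to prove that, for each $x\in\overline B$, the number $\ell=\min\{{\rm dist}(x,\Omega),1/4\}$ is at most $Ct^{1/N}$.

If $|x|\le1/2$, then $x+B_\ell\subset B_{3/4}\setminus\Omega$, and \eqref{excess} gives $\ell^N\le Ct$. If $|x|>1/2$, then $s-a(\rho)\ge c\ell^{N-1}$ for $\rho\in\,]|x|-\ell/2,|x|[$. Thus either $c\ell^{N-1}\le t$, or this interval is contained in the set $E$ of Lemma \ref{slices}. In all cases $\ell\le Ct^{1/N}$.
\end{proof}

\subsection{Optimality of the exponent}

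\begin{proof}[Proof of Theorem \ref{hausdorff} ii)]
Let $N=2$. By \cite[Section 6]{BDR} for problem \eqref{membrane}, and \cite[Section 5]{BCP} for problem \eqref{plate}, there is a smooth function $\psi$ such that the domains $\{r<1+\eps\psi(\theta)\}$, dilated to have area $|B|$, satisfy $\mathcal A\ge c\eps$ and $\delta\le C\eps^2$ for small $\eps>0$. Since $\mathcal A\le Cd$, these domains have the required properties.

Let $N\ge3$, and write $x=(y,z)\in\R^{N-1}\times\R$. We set $\rho=K\ell^{2k}$, where $K$ is a large constant to be chosen and $\ell>0$ is small in dependence on $K$. In particular $\rho\le\ell/10$. We take the union of $B$ with the cylinder $\{|y|<\rho,\ 0<z<1+\ell\}$, and we round off its two edges within distance $\rho/2$ of them, keeping the upper half of the meridian curve monotone. The result is a smooth domain of revolution $T\supset B$. The surface $\Sigma=\partial T\setminus\partial B$ is contained in $\{|y|\le2\rho,\ z\ge1-\rho\}$, and
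$$\sigma(\Sigma)\le C\rho^{N-2}\ell,\qquad|T\setminus B|\le C\rho^{N-1}\ell.$$

Given $u\in H^k(T)$, we write $u=c+\xi\cdot x+v$ on $T$, with $c$ and $\xi$ determined by $u_{|B}$ as in Lemma \ref{ball}. We claim that, for a suitable $K$,
\begin{equation}\label{claim}
\int_\Sigma v^2d\sigma\le\frac14Q_T(v).
\end{equation}
In the proof of \eqref{claim} the constants $C$ do not depend on $K$.

The set $Z=T\cap\{|y|<3\rho,\ z>1-2\rho\}$ is a union of vertical segments of length at most $2\ell$, issuing from the disk $P=\{|y|<3\rho,\ z=1-2\rho\}$. Let $\zeta$ be a cut-off function which equals $1$ on $\Sigma$, vanishes for $|y|\ge3\rho$ and for $z\le1-2\rho$, and satisfies $0\le\zeta\le1$, $|\nabla\zeta|\le C/\rho$. By the monotonicity of the meridian, the field $X=\zeta(x)\,(y/\rho,1)$ satisfies $X\cdot\nu\ge\zeta/2$ on $\partial T$. The divergence theorem applied to $v^2X$ gives
\begin{equation}\label{trace}
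\int_\Sigma v^2d\sigma\le C\int_Z\rho^{-1}v^2+\rho|\nabla v|^2dx.
\end{equation}
The cylinder $Z_0=\{|y|<3\rho,\ 1-3\rho<z<1-2\rho\}$ lies in $B$. For $w\in H^1(T)$, H\"older's inequality and the embedding of $H^1(B)$ into $L^{2N/(N-2)}(B)$ give
$$\int_Pw^2dy\le C\int_{Z_0}\rho^{-1}w^2+\rho|\nabla w|^2dx\le C\rho\|w\|_{H^1(B)}^2.$$
Integrating along the vertical segments, we deduce that
$$\int_Zw^2dx\le C\ell^2\int_Z|\nabla w|^2dx+C\ell\rho\|w\|^2_{H^1(B)}.$$
We apply this to $v$ and, if $k=2$, also to the first derivatives of $v$. By Lemma \ref{ball} we obtain $\int_Zv^2dx\le C(\ell^{2k}+\ell\rho)Q_T(v)$. The right-hand side of \eqref{trace} is therefore at most $C(K^{-1}+\ell)Q_T(v)$, and \eqref{claim} follows. From now on $K$ is fixed.

By Lemma \ref{ball} and \eqref{claim},
$$\int_{\partial T}(u-c)^2d\sigma\le|B||\xi|^2+\frac12Q_B(v)+2\int_\Sigma(\xi\cdot x)^2d\sigma+\frac12Q_T(v).$$
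Since $\frac12Q_{T\setminus B}(v)\le Q_{T\setminus B}(u)+|T\setminus B||\xi|^2$, the right-hand side is at most
$$Q_T(u)+C\rho^{N-2}\ell|\xi|^2\le(1+C\ell^q)Q_T(u).$$
Thus $\delta(T)\le C\ell^q$. Finally, let $\alpha=1-O(\rho^{N-1}\ell)<1$ be such that $\alpha T\in\mathcal O$. By \eqref{scaling} we have $\delta(\alpha T)\le C\ell^q$. The diameter of $\alpha T$ is at least $\alpha(2+\ell)\ge2+\ell/2$, so $\ell/4\le d(\alpha T)\le C\ell$. We conclude by letting $\ell\to0$.
\end{proof}

\section{The perimeter. Concentration at the center}\label{sec:4}

We now study the optimal modulus of stability for the perimeter, namely
$$\omega(t)=\sup\big\{|\dO|-|\partial B|:\Omega\in\mathcal O,\ \delta(\Omega)\le t\big\},\qquad t>0.$$
Two constants enter the result. For $N>2k$, let $\gamma_{N,k}$ be the supremum of $\mu(\R^N)$ over the non-negative Borel measures $\mu$ such that
\begin{equation}\label{admissible}
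\int_{\R^N}(\xi\cdot x+w)^2d\mu\le|\xi|^2+\int_{\R^N}|D^kw|^2dx,\quad\forall\xi\in\R^N,\ w\in C_c^\infty(\R^N).
\end{equation}
Testing with the coordinates and with a cut-off function, we see that $\gamma_{N,k}<+\infty$. By the Sobolev inequality a small multiple of $\chi_Bdx$ satisfies \eqref{admissible}, so $\gamma_{N,k}>0$. For $N=2,3$ and $\tau<+\infty$, let
\begin{equation}\label{Gamma}
\Gamma_N(\tau)=\sup\left\{\frac{s\,u(0)^2}{Q_B(u)}:0\ne u\in H^2(B),\ u\ {\rm radial},\ u=0\ {\rm on}\ \partial B\right\}.
\end{equation}

\begin{thm}\label{perimeter}
The following statements hold as $t\to0^+$, where $\sim$ means that the ratio tends to $1$.
\begin{enumerate}[i)]
\item If $N>2k$, then $\omega(t)\sim\gamma_{N,k}\,\kappa\,(|B|t/\kappa)^{\frac{N-2k}{N-2k+2}}$.
\item For problem \eqref{plate} with $N=4$ we have $\omega(t)\sim\frac{16\pi^2}{\tau\log(1/t)}$. For problem \eqref{membrane} with $N=2$ we have $\omega(t)\sim\frac{4\pi}{\log(1/t)}$.
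\item For problem \eqref{plate} with $N=2,3$, we have $\omega(t)\to\frac{|\partial B|}{\Gamma_N(\tau)-1}$ if $\Gamma_N(\tau)>1$. If $\Gamma_N(\tau)\le1$, then $\omega(t)=+\infty$ for every $t>0$.
\end{enumerate}
\end{thm}

\subsection{From domains to measures}

Given $\Omega\in\mathcal O_t$, let $\mu_\Omega$ be the average over the orthogonal group of the restriction of $\sigma$ to $\dO\cap B_{1/2}$, and let $m=m(\Omega)$ be its total mass. By Lemma \ref{basic},
\begin{equation}\label{mass}
|\dO|-s=m+O(t),\qquad\int r^2d\mu_\Omega\le st.
\end{equation}

\begin{lem}
Let $t\le1/N$ be small and $\Omega\in\mathcal O_t$. For all $\xi\in\R^N$ and $v\in C_c^\infty(B_{1/2})$,
\begin{equation}\label{local}
\int(\xi\cdot x+v)^2d\mu_\Omega\le t|B||\xi|^2+(1+t)Q_B(v)+\frac m{|\dO|}\int v^2d\mu_\Omega.
\end{equation}
If moreover $v=1$ on $B_\rho$, then
\begin{equation}\label{capacity}
m\le st\rho^{-2}+(1+t)(1+2m/s)\,Q_B(v).
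\end{equation}
\end{lem}

\begin{proof}
Let $u=\xi\cdot x+v$ and $V=|B_{1/2}\setminus\Omega|$. Since $\int_{\dO}u\,d\sigma=\int_{\dO}v\,d\sigma$, the left-hand side of \eqref{poincare} is at least $\int_{\dO}u^2d\sigma-\frac m{|\dO|}\int_{\dO}v^2d\sigma$. On the other hand,
$$Q_\Omega(u)\le Q_{\Omega\cup B_{1/2}}(u)=(|B|+V)|\xi|^2+Q_B(v).$$
We apply \eqref{poincare} to the compositions of $u$ with the orthogonal transformations, and we average. By \eqref{moments}, the contribution of $\dO\setminus B_{1/2}$ to the left-hand side is
$$\frac{|\xi|^2}N\int_{\dO\setminus B_{1/2}}r^2d\sigma\ge\big(|B|+(1+t)V\big)|\xi|^2.$$
Subtracting it gives \eqref{local}. To obtain \eqref{capacity}, we take $\xi=0$ and observe that, by \eqref{mass}, $|\dO|-m\ge s/2$ and $\int v^2d\mu_\Omega\ge m-st\rho^{-2}$.
\end{proof}

\subsection{From measures to domains}

Conversely, a mass density inside $B$ can be imitated by the boundaries of many small holes. For the Laplacian this construction is due to Girouard, Henrot and Lagac\'e \cite{GHL} (see also \cite{GKL}). We prove the part that we need for both problems.

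\begin{lem}\label{holes}
Let $0\le\beta\in C_c(B)$ and $t\ge0$ be such that
\begin{equation}\label{weighted}
\min_{c\in\R}\left(\int_{\partial B}(u-c)^2d\sigma+\int_B\beta(u-c)^2dx\right)\le(1+t)Q_B(u),\quad\forall u\in H^k(B).
\end{equation}
Then $\omega(t')\ge\int_B\beta\,dx$ for all $t'>t$.
\end{lem}

\begin{proof}
We tile $\R^N$ by cubes $Y$ of small side $\eps$ and center $x_Y$. Whenever $\beta(x_Y)>0$, we remove from $B$ the closed ball $H_Y$ centered at $x_Y$ with $|\partial H_Y|=\beta(x_Y)\eps^N$. Its radius satisfies $r_Y=O(\eps^{N/(N-1)})=o(\eps)$. The resulting smooth domains $\Omega_\eps$ satisfy $|\Omega_\eps|\to|B|$ and $|\dO_\eps|\to s+\int_B\beta\,dx$. By \eqref{scaling}, it suffices to prove that $\limsup_{\eps\to0}\delta(\Omega_\eps)\le t$. In this proof the constants may depend on $\beta$.

Each $w\in H^1(\Omega_\eps)$ has an extension $\tilde w\in H^1(B)$ with
$$\|\nabla\tilde w\|_{L^2(B)}\le C\|\nabla w\|_{L^2(\Omega_\eps)},\qquad\|\tilde w\|_{H^1(B)}\le C\|w\|_{H^1(\Omega_\eps)}.$$
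Indeed, around each hole we can rescale a fixed extension operator from $B_2\setminus\overline B$ to $B_2$ which preserves the constants.

Let $w\in H^1(Y)$ have mean $w_Y$. We integrate $\nabla w$ along the rays from $\partial H_Y$ to the shell $\eps/4<|x-x_Y|<\eps/2$. The Cauchy-Schwarz inequality, the bound $r_Y^{N-1}\int_{r_Y}^\eps\rho^{1-N}d\rho\le\eps$ and the Poincar\'e inequality on $Y$ give
$$\int_{\partial H_Y}(w-w_Y)^2d\sigma\le2\eps\int_Y|\nabla w|^2dx+C\frac{r_Y^{N-1}}{\eps^N}\int_Y(w-w_Y)^2dx\le C\eps\int_Y|\nabla w|^2dx.$$
Hence, if $w_\eps\rightharpoonup w$ in $H^1(B)$, the strong convergence in $L^2(B)$ and in $L^2(\partial B)$ yields
\begin{equation}\label{limit}
\int_{\dO_\eps}w_\eps^2d\sigma\to\int_{\partial B}w^2d\sigma+\int_B\beta w^2dx.
\end{equation}

Suppose now that $\delta(\Omega_\eps)>t''>t$ along a sequence $\eps\to0$. We choose $u_\eps\in H^k(\Omega_\eps)$ such that
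$$\min_c\int_{\dO_\eps}(u_\eps-c)^2d\sigma=1,\qquad Q_{\Omega_\eps}(u_\eps)\le\frac1{1+t''},\qquad\int_B\tilde u_\eps\,dx=0.$$
Along a subsequence, $\tilde u_\eps\rightharpoonup u$ in $H^1(B)$. If $k=2$, we may assume that the extensions of $\partial_iu_\eps$ also converge weakly in $H^1(B)$. Their limit is $\partial_iu$, because $|B\setminus\Omega_\eps|\to0$. Thus $u\in H^k(B)$ and $\chi_{\Omega_\eps}D^ju_\eps\rightharpoonup D^ju$ in $L^2(B)$ for $1\le j\le k$. It follows that $Q_B(u)\le1/(1+t'')$. By \eqref{limit} applied to $\tilde u_\eps-c$, the left-hand side of \eqref{weighted} is at least $1$, a contradiction.
\end{proof}

For densities of small mass, \eqref{weighted} can be checked using compactly supported perturbations of linear functions.

\begin{lem}\label{transfer}
There exists $c_0>0$ with the following property. Let $0<\eta<1$ and $0\le\beta\in C_c(B_{1/2})$, with $\int_B\beta\,dx\le c_0\eta$. If
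\begin{equation}\label{sufficient}
\int_B\beta(\xi\cdot x+w)^2dx\le(1-\eta)\big(t|B||\xi|^2+Q_B(w)\big),\quad\forall\xi\in\R^N,\ w\in C_c^\infty(B),
\end{equation}
then \eqref{weighted} holds.
\end{lem}

\begin{proof}
We write $u=c+\xi\cdot x+v$ as in Lemma \ref{ball}, and $v=w+h$, where $w\in H^k_0(B)$ and $h$ is $Q_B$-orthogonal to $H^k_0(B)$. Since $h$ and $v$ have the same trace, Lemma \ref{ball} gives $\int_{\partial B}v^2d\sigma\le\frac12Q_B(h)$ and $\|h\|^2_{H^k(B)}\le CQ_B(h)$. As $\tau^{-1}\Delta^2h-\Delta h=0$ in $B$, interior estimates give $h^2\le CQ_B(h)$ on $B_{1/2}$. We use \eqref{sufficient}, which extends to $w\in H_0^k(B)$, and the inequality $(a+b)^2\le a^2/(1-\eta)+b^2/\eta$. We find
$$\int_{\partial B}(u-c)^2d\sigma+\int_B\beta(u-c)^2dx\le(1+t)|B||\xi|^2+Q_B(w)+\big(\tfrac12+Cc_0\big)Q_B(h).$$
This is at most $(1+t)Q_B(u)$ if $Cc_0\le1/2$.
\end{proof}

\subsection{The three regimes}

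\begin{proof}[Proof of Theorem \ref{perimeter} i)]
We define $\rho$ by $\kappa\rho^{N-2k+2}=|B|t$. We have to prove that $\omega(t)\sim\gamma_{N,k}\kappa\rho^{N-2k}$.

Inequality \eqref{capacity}, with a cut-off function at scale $\rho$, gives $m(\Omega)\le C\rho^{N-2k}$ for $t$ small and $\Omega\in\mathcal O_t$. Consider any sequence $t\to0$ and any corresponding domains $\Omega\in\mathcal O_t$. The measures
$$\hat\mu(F)=\frac{\mu_\Omega(\rho F)}{\kappa\rho^{N-2k}}$$
have bounded masses and, by \eqref{mass}, second moments at most $N$. Thus a subsequence converges weakly to a measure $\mu$, with convergence of the masses. Given $w\in C_c^\infty(\R^N)$, we use $v(x)=\rho w(x/\rho)$ in \eqref{local} and divide by $|B|t$. This gives
$$\int(\xi\cdot x+w)^2d\hat\mu\le|\xi|^2+\int_{\R^N}|D^kw|^2dx+o(1).$$
Hence $\mu$ satisfies \eqref{admissible}. Since $t=o(\rho^{N-2k})$, we conclude from \eqref{mass} that $\omega(t)\le(\gamma_{N,k}+o(1))\kappa\rho^{N-2k}$.

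For the converse, fix $0<\eta<1$ and a measure $\mu$ satisfying \eqref{admissible}, with mass greater than $(1-\eta)\gamma_{N,k}$. By restriction, we may assume that $\mu$ has compact support. Let $\zeta\in C_c^\infty(\R^N)$ equal $1$ on this support. For $|z|\le\eps$, we apply \eqref{admissible} to $w(\cdot+z)+(\xi\cdot z)\zeta$. If $\eps$ is small enough, independently of $\xi$ and $w$, we get
$$\int\big(\xi\cdot(x+z)+w(x+z)\big)^2d\mu(x)\le\frac1{1-\eta}\left(|\xi|^2+\int_{\R^N}|D^kw|^2dx\right).$$
Let $\beta_0$ be the convolution of $(1-\eta)^2\mu$ with a mollifier supported in $B_\eps$. Averaging in $z$ and rescaling, we see that $\beta(x)=\kappa\rho^{-2k}\beta_0(x/\rho)$ satisfies \eqref{sufficient}. As $t\to0$, its mass tends to zero and its support shrinks to the origin. Lemmas \ref{holes} and \ref{transfer} then give
$$\omega((1+\eta)t)\ge(1-\eta)^3\gamma_{N,k}\kappa\rho^{N-2k}$$
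for all sufficiently small $t$. Since $\eta$ is arbitrary, the statement follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{perimeter} ii)]
Here $N=2k$. Let $L=\log(1/t)$, $p_2=2\pi$ and $p_4=8\pi^2$, so that $s|D^k\log r|^2=p_Nr^{-N}$. We have to prove that $\omega(t)\sim2\kappa p_N/L$. Fix $0<\eta<1$.

Let $\psi\in C^\infty(\R)$ vanish near $]-\infty,0]$, equal $1$ on $[1,+\infty[$, and satisfy $\int(\psi')^2\le1+\eta$. We take
$$\rho=L\sqrt t,\qquad\Lambda=\log\frac1{2\rho}\sim\frac L2,\qquad v=\psi\Big(\frac1\Lambda\log\frac1{2r}\Big).$$
Then $Q_B(v)=\kappa p_N\Lambda^{-1}\int(\psi')^2+O(\Lambda^{-2})$ and $t\rho^{-2}=L^{-2}$. By \eqref{mass} and \eqref{capacity}, $\omega(t)\le(1+\eta+o(1))2\kappa p_N/L$.

For the converse, let $\rho=\sqrt t$. Let $\varphi\le C\rho^{-N}$ be a smooth radial probability density supported in $B_\rho$, and let $\Phi$ be its Newtonian potential, $-\Delta\Phi=\varphi$. For $w\in C_c^\infty(B)$ we have
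$$\bar w:=\int_Bw\varphi\,dx=\int_B\nabla w\cdot\nabla\Phi\,dx=-\int_B\Phi\Delta w\,dx.$$
If $N=2$, then $|\nabla\Phi|=1/(2\pi r)$ outside $B_\rho$ and $|\nabla\Phi|\le C/\rho$ inside. If $N=4$, then $\Phi=1/(4\pi^2r^2)$ outside $B_\rho$, $0\le\Phi\le C/\rho^2$ inside, and $\|\Delta w\|_{L^2}=\|D^2w\|_{L^2}$. In both cases the Cauchy-Schwarz inequality gives
$$\bar w^2\le\Big(\frac L{2p_N}+C\Big)\int_B|D^kw|^2dx.$$
By the Poincar\'e inequality and, if $N=4$, the embedding of $H^1_0(B)$ into $L^4(B)$,
$$\int_B(w-\bar w)^2\varphi\,dx\le C\rho^{2-N}\int_{B_\rho}|\nabla w|^2dx\le C\int_B|D^kw|^2dx.$$
Hence $\beta=(1-\eta)^3\,2\kappa p_NL^{-1}\varphi$ satisfies
$$\int_B\beta(\xi\cdot x+w)^2dx\le\frac{Ct}{\eta L}|\xi|^2+(1-\eta)^2\Big(1+\frac CL\Big)Q_B(w).$$
For all sufficiently small $t$, Lemmas \ref{holes} and \ref{transfer} apply and give $\omega((1+\eta)t)\ge(1-\eta)^3\,2\kappa p_N/L$. We conclude by letting $\eta\to0$.
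\end{proof}

\begin{proof}[Proof of Theorem \ref{perimeter} iii)]
We write $\Gamma=\Gamma_N(\tau)$. Let $t_j\to0$ and $\Omega_j\in\mathcal O_{t_j}$, with $m(\Omega_j)\to m\in[0,+\infty]$. Let $u\in C_c^\infty(\R^N)$ be radial, with $u(0)=1$ and $u=0$ on $\partial B$. By \eqref{excess} we have $|\Omega_j\triangle B|\to0$, so $Q_{\Omega_j}(u)\to Q_B(u)$.

For each small $\eta>0$, by \eqref{moments} and \eqref{radial}, the areas of $\dO_j\cap B_\eta$ and of $\dO_j\cap\{|r-1|<\eta\}$ tend to $m$ and $s$ respectively. On these two sets $u=1+O(\eta)$ and $u=O(\eta)$ respectively. Letting $j\to\infty$ and then $\eta\to0$ in \eqref{poincare}, we get
$$\frac{sm}{s+m}\le Q_B(u),$$
where the left-hand side is $s$ if $m=+\infty$. By density, $\Gamma\frac m{s+m}\le1$. If $\Gamma>1$, this and \eqref{mass} give $\lim_{t\to0}\omega(t)\le s/(\Gamma-1)$.

Conversely, let $0<m<+\infty$ satisfy $\Gamma\frac m{s+m}\le1$. Every such $m$ is allowed if $\Gamma\le1$, and $m=s/(\Gamma-1)$ is allowed if $\Gamma>1$. It remains to prove that $\omega(t)\ge m$ for all $t>0$.

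We write $u\in H^2(B)$ as $u_0+u_1$, where $u_0$ is the average of $u$ over the orthogonal group. Then $Q_B(u)=Q_B(u_0)+Q_B(u_1)$, $u_1(0)=0$, and $u_1$ has zero mean on $\partial B$. After subtracting a constant, we may assume that $u_0=0$ on $\partial B$. By Lemma \ref{ball} and \eqref{Gamma},
$$\min_c\left(\int_{\partial B}(u-c)^2d\sigma+m(u(0)-c)^2\right)=\int_{\partial B}u_1^2d\sigma+\frac{sm}{s+m}u_0(0)^2\le Q_B(u).$$
Since $N\le3$, we have $|u(x)-u(0)|^2\le C|x|\,Q_B(u)$. By the triangle inequality, any non-negative $\beta\in C_c(B_\rho)$ with mass $m$ satisfies \eqref{weighted} with $1+t=(1+C\sqrt{m\rho})^2$. We apply Lemma \ref{holes} and let $\rho\to0$.
\end{proof}

\section{Computing the constants. The critical tension}\label{sec:5}

We begin with the low dimensions. Here $I_0,K_0$ are the modified Bessel functions and $\gamma_E$ is Euler's constant.

\begin{prop}
Let $0<\tau<+\infty$ and $b=\sqrt\tau$. Then
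\begin{align*}
\Gamma_2(\tau)&=K_0(b)+\log\frac b2+\gamma_E+A_2(I_0(b)-1),&A_2&=\frac{1-b^2K_0''(b)}{b^2I_0''(b)},\\
\Gamma_3(\tau)&=b-1+e^{-b}+A_3(\sinh b-b),&A_3&=\frac{2-(b^2+2b+2)e^{-b}}{(b^2+2)\sinh b-2b\cosh b}.
\end{align*}
For $N=2,3$ there exists $\tau_N\in\,]0,+\infty[$ such that $\Gamma_N(\tau)\le1$ if and only if $\tau\le\tau_N$.
\end{prop}

\begin{proof}
Let
$$U=-\log r-K_0(br)-A_2I_0(br)\quad(N=2),\qquad U=\frac{1-e^{-br}-A_3\sinh br}r\quad(N=3).$$
Then $U\in H^2(B)$, and $\tau^{-1}\Delta^2U-\Delta U$ is $s$ times the Dirac mass at the origin. The choice of $A_N$ gives $U''(1)=0$. Hence the bilinear form of $Q_B$ satisfies $Q_B(U,u)=su(0)$ for all radial $u$ vanishing on $\partial B$. By the Cauchy-Schwarz inequality, the supremum in \eqref{Gamma} is attained at $U-U(1)$ and equals $U(0)-U(1)$. This gives the formulas.

Since the maximizer is not affine, \eqref{Gamma} shows that the continuous function $\Gamma_N$ is strictly increasing. We have $\Gamma_N(\tau)=O(\tau)$ as $\tau\to0$, because $\|D^2u\|_{L^2(B)}$ controls $|u(0)|$ when $u=0$ on $\partial B$. Finally, the formulas show that $\Gamma_N(\tau)\to+\infty$ as $\tau\to+\infty$.
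\end{proof}

Numerically, $\tau_2\approx7.4$ and $\tau_3\approx2.8$.

In high dimension the extremal measure for \eqref{admissible} comes from the map $x/|x|$. Vinokurov \cite{Vinokurov} used this map to obtain sharp bounds for the Steklov Laplacian in dimension $N\ge7$, under a different normalization. The threshold $N\ge10$ is the one for its stability with respect to the Hessian energy \cite{HT}.

\begin{prop}
We have
\begin{align*}
\gamma_{N,2}&=s^{\frac2{N-2}}\,\frac{(N-1)^2(N-3)}{N-4}\left(\frac{N-3}{N(N-2)}\right)^{\frac{N-4}{N-2}}&&{\rm if}\ N\ge10,\\
\gamma_{N,1}&=s^{\frac2N}\,\frac{(N-1)^{2-\frac2N}}{N-2}&&{\rm if}\ N\ge7.
\end{align*}
\end{prop}

\begin{proof}
Let $K=(N-1)(N-3)$ and $W=f(r)\theta$, where $f=1$ for $r\le1$ and, for $r\ge1$,
\begin{align*}
f&=\alpha r+\tfrac1Nr^{1-N},&\alpha&=\tfrac{N-1}N,&&{\rm if}\ k=1,\\
f&=\alpha r+\tfrac{N-1}{2(N-2)}r^{3-N}-\tfrac{N-3}{2N}r^{1-N},&\alpha&=\tfrac K{N(N-2)},&&{\rm if}\ k=2.
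\end{align*}
The function $f$ is convex and of class $C^k$, so $|W|\ge1$ away from the origin. If $k=2$, then $f'''$ jumps by $K$ at $r=1$. A direct computation gives $(-\Delta)^kW=W\mu_0$, where
$$\mu_0=(N-1)r^{-2}\chi_Bdx\quad(k=1),\qquad\mu_0=3Kr^{-4}\chi_Bdx+K\mathcal H^{N-1}_{|\partial B}\quad(k=2).$$
The components of $W_0=W-\alpha x$ belong to the completion of $C_c^\infty(\R^N)$ with respect to $\|D^k\cdot\|_{L^2}$.

We claim that
\begin{equation}\label{hardy}
\int w^2d\mu_0\le\int_{\R^N}|D^kw|^2dx,\quad\forall w\in C_c^\infty(\R^N).
\end{equation}
For $k=1$ this follows from Hardy's inequality, since $N-1\le(N-2)^2/4$ for $N\ge7$. For $k=2$ it suffices to consider $w=r^{2-N/2}\phi(\log r)Y_l(\theta)$, where $Y_l$ is a normalized spherical harmonic of order $l$. Setting $a_l=l+\frac N2-2$ and $b_l=l+\frac N2$, we have
\begin{align*}
\int_{\R^N}(\Delta w)^2dx&=\int_\R(\phi'')^2+(a_l^2+b_l^2)(\phi')^2+a_l^2b_l^2\phi^2\ge\int_\R\frac{K+5}2(\phi')^2+\frac{(K-3)^2}{16}\phi^2\\
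&\ge3K\int_\R\phi^2+\frac K2\int_\R\big((\phi')^2+\phi^2\big)\ge3K\int_\R\phi^2+K\phi(0)^2.
\end{align*}
Here we have used that $(K-3)^2\ge56K$ for $K\ge63$, that is, for $N\ge10$. This proves \eqref{hardy}.

By \eqref{hardy}, for each $\xi$ the functional $w\mapsto\int(\xi\cdot x+w)^2d\mu_0-\int|D^kw|^2dx$ is concave on the completion above. By the equation for $W$, it is stationary at $w=\xi\cdot W_0/\alpha$. Its maximum is therefore
$$\frac1\alpha\int(\xi\cdot x)(\xi\cdot W)\,d\mu_0=E|\xi|^2,\qquad E:=\frac1{N\alpha}\int r\,d\mu_0.$$
Thus $\mu_0$ satisfies \eqref{admissible} with $E|\xi|^2$ in place of $|\xi|^2$. Summing the maxima over $\xi=\alpha e_1,\dots,\alpha e_N$, we also get
$$M:=\mu_0(\R^N)=\int|W|^2d\mu_0=N\alpha^2E+\int_{\R^N}|D^kW_0|^2dx.$$

Let $\mu$ be any measure satisfying \eqref{admissible} with $E|\xi|^2$ in place of $|\xi|^2$. It has no atom at the origin, since $N>2k$. We approximate $W_0$ by test functions, in norm and pointwise away from the origin. Fatou's lemma gives
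$$\mu(\R^N)\le\int|W|^2d\mu\le N\alpha^2E+\int_{\R^N}|D^kW_0|^2dx=M.$$
Replacing $\mu$ by $\rho^{N-2k}\mu(\cdot/\rho)$ multiplies the mass by $\rho^{N-2k}$ and the coefficient of $|\xi|^2$ by $\rho^{N-2k+2}$. Hence $\gamma_{N,k}=ME^{-\frac{N-2k}{N-2k+2}}$. It remains to insert the values
$$M=s\tfrac{N-1}{N-2},\ \ E=\tfrac s{N-1}\quad(k=1),\qquad M=s\tfrac{(N-1)^2(N-3)}{N-4},\ \ E=s\tfrac{N(N-2)}{N-3}\quad(k=2).$$
\end{proof}

\section{Concluding remarks}\label{sec:6}

The normalization $|\Omega|=|B|$ is not restrictive. If $|\Omega|=|B_R|$, the results apply to $R^{-1}\Omega$ with tension $\tau R^2$. In particular, for $N=2,3$, maximizing sequences for problem \eqref{plate} with unbounded perimeter exist if and only if $\tau R^2\le\tau_N$.

Theorem \ref{hausdorff} concerns the distance between the closed domains. It has no analogue for the Hausdorff distance between the boundaries, since the perforated balls of Section \ref{sec:4} have arbitrarily small deficit and boundary points near the center. On the other hand, by \eqref{outer}, the area of $\dO\setminus B_{1/2}$ is controlled linearly by the deficit in every dimension. The three regimes of Theorem \ref{perimeter} are thus entirely due to the center of the ball, where all the fundamental modes vanish.

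We have not found closed formulas for $\gamma_{N,2}$ when $5\le N\le9$, or for $\gamma_{N,1}$ when $3\le N\le6$. Nor have we determined the best constant in Theorem \ref{hausdorff}.

\end{document}
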